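# SNAPSHOT ENTROPY AT FIXED HORIZON: THE EXACT APPROXIMATION THRESHOLD UNDER DETERMINISTIC TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The snapshot entropy of a policy is the weighted sum $\sum_t w_tH(S_t)$ of the entropies of its state at each time. With deterministic transitions and a random initial state, minimizing it is known to be NP-hard, but only within an additive error below one nat. That bound comes from a single transition. We determine how large the unavoidable error becomes when successive transitions interact.

For every fixed horizon $K$ and fixed positive weights, the answer on this class of processes is

$$\tau(w)=\sum_{t=1}^{K-1}w_t\ln\frac{e\,(w_1+\dots+w_t)}{w_t}\quad\text{nats}.$$

For every fixed $\eta>0$, a deterministic polynomial-time algorithm attains error $\tau(w)+\eta$, while error $\tau(w)-\eta$ is NP-hard. For slowly decaying geometric weights, $\tau(w)$ is close to the entropy of the weights themselves.

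For the infinite-horizon objective on the same class, with fixed discount $\gamma$, the hardness bound rises from $\gamma$ nats to an explicit constant $\tau_\gamma$, which is $\ln\frac{e}{1-\gamma}-o(1)$ as $\gamma\to1$. An algorithm running in time $N^{O(\log\log N)}$ on inputs of length $N$ matches this constant.

## 1 INTRODUCTION

Exploration with certainty asks for broad state coverage under a budget on snapshot entropy (Anonymous, 2026). A planner must therefore first find some policy that meets the budget. Theorem 22 of that paper shows that this is difficult even when the initial state is the only source of randomness: at discount $\gamma$, every additive error below $\gamma\log_2e$ bits is NP-hard. Its reduction makes one transition and then stops, so the bound never exceeds $1.443$ bits. It leaves open whether longer runs are harder, and whether any constant error can be achieved for them.

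A small example shows what further transitions add. An agent starts at one of four equally likely doors. Each pair of doors shares a room with no exit. Each door also has a private corridor that reaches a common hall one step later. The rooms give entropies of $(1,1)$ bits at times one and two, and the corridors give $(2,0)$. Merging runs early can thus prevent merging them later, and the times cannot be optimized separately.

We compute the exact cost of this coupling. Let $T$ be a time drawn according to the weights. For slowly decaying weights, the best error achievable in polynomial time at a fixed horizon is about $H(T)$.

**Contributions.** All four contributions concern deterministic transitions with an arbitrary initial law.

**C1. A lower bound in closed form.** For every fixed horizon and weight vector, every fixed error below $\tau(w)$ is NP-hard. Since $\tau(w)$ is unbounded, no single constant error is achievable for all horizons unless P = NP.

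**C2. A matching algorithm.** *Cascade rounding* attains every fixed error above $\tau(w)$, in polynomial time at a fixed horizon. It also computes a feasibility floor of the same accuracy.

**C3. The discounted threshold.** We replace the constant in the earlier theorem by $\tau_\gamma$, which is larger for every $\gamma$ (Table 1). No further increase is possible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.

**C4. The budget slack for exploration.** At a fixed horizon, $\tau(w)$ is also the threshold for the budget violation that a polynomial-time planner must be allowed, unless P = NP.

Table 1: Hardness thresholds in bits for the infinite-horizon objective. The intervals follow from Proposition 1.

| Discount $\gamma$ | 0.9 | 0.97 | 0.995 |
|---|---|---|---|
| Earlier bound $\gamma\log_2e$ | 1.30 | 1.40 | 1.44 |
| $\tau_\gamma/\ln2$ | [4.22, 4.69] | [6.28, 6.48] | [9.03, 9.09] |

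## 2 RELATED WORK

**Entropy minimization.** With one transition and a uniform initial law, our problem is minimum entropy set cover (Halperin & Karp, 2005). Cardinal et al. (2008) proved that its threshold is one nat, which corresponds to $K=2$ in our formula. Akshay et al. (2026) prove hardness within a small constant for the largest entropy after a warm-up period. Krishna et al. (2026) prove hardness within a positive constant for the discounted sum. Like Anonymous (2026), both use a one-step deterministic gadget. We know of no earlier tight bound for two or more transitions.

**Covering on trees.** Our two constructions adapt ideas from network design. Recursive composition of covering instances underlies the hardness of group Steiner tree (Halperin & Krauthgamer, 2003) and multi-level facility location (Krishnaswamy & Sviridenko, 2012). Top-down rounding on a tree, and its analysis by lowering capacities to a flow, are due to Garg et al. (2000). Byrka & Rybicki (2012) apply such rounding to a facility-location program over paths. Li & El Gamal (2018) use Poisson processes to obtain low-entropy representations. The new ingredients here are a sharp moment recursion for the lower bound and a branching process that attains the same constant.

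## 3 PROBLEM DEFINITION

Entropies are in nats, and $h$ denotes binary entropy. A Markov decision process (MDP) has $n\ge2$ states, a nonempty action set at each state, and an initial law $\rho$. It is given explicitly with rational probabilities, and $N$ is the total input length.

The MDP has *deterministic transitions* if every action has a single successor. We then write $s\to s'$ if some action leads from $s$ to $s'$. The law $\rho$ is unrestricted. If it is also a point mass, the minimum below is zero.

Fix a horizon of $K\ge2$ states and put $D=K-1$. Let $w_0,\dots,w_D$ be positive rational weights with sum at most one, and let $w_{\min}$ be the smallest. For a time-dependent Markov policy $\pi$, let $d_t^\pi$ be the law of the state $S_t$. The snapshot entropy and its minimum are

$$U(\pi)=\sum_{t=0}^{D}w_tH(d_t^\pi),\qquad U^*=\min_\pi U(\pi).\tag{1}$$

History-dependent strategies give the same minimum (Section A.1). When the weights sum to one, we write $T\sim w$ for a random time and $C(\pi)=H(\sum_tw_td_t^\pi)$ for the pooled coverage.

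### 3.1 THE THRESHOLD

Time zero cannot be controlled, so partial sums start at time one:

$$W_0=0,\qquad W_t=w_1+\dots+w_t,\qquad \tau(w)=\sum_{t=1}^Dw_t\ln\frac{eW_t}{w_t}.\tag{2}$$

The following estimate gives this constant a simple meaning.

**Proposition 1 (Size of the threshold).** *Let $w$ be a finite or infinite sequence of positive weights with sum one and finite entropy. Then $\tau(w)\ge H(T)-h(w_0)$. If $w_0$ is the largest weight, then also $\tau(w)\le H(T)$.*

The proof compares a sum with an integral (Section A.2). Our main result identifies $\tau(w)$ as the limit of efficient approximation.

**Theorem 2 (Exact threshold).** *Consider MDPs with deterministic transitions and an arbitrary initial law, and let $\eta\in(0,1)$ be rational.*

*(a) A deterministic algorithm returns a policy $\pi$ and a rational number $F$ such that*

$$F\le U^*\le U(\pi)\le F+\tau(w)+\eta.$$

*It runs in time $\big(nD/(\eta w_{\min})\big)^{O(D)}\mathrm{poly}(N)$, which is polynomial for fixed $K$, $w$ and $\eta$.*

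*(b) Fix $K$, $w$ and $\eta<\tau(w)$. Given an MDP and a rational $\varepsilon$, it is NP-hard to distinguish $U^*\le\varepsilon$ from $U^*>\varepsilon+\tau(w)-\eta$. This holds even if $\rho$ is uniform on its support and the agent has a choice only at time zero.*

The snapshot entropy of a given policy can be evaluated to any fixed accuracy in polynomial time. Part (b) therefore rules out finding better policies as well as estimating $U^*$.

The theorem also settles the accuracy of feasibility floors on this class. The floor in Proposition 8 of Anonymous (2026) equals $w_0H(\rho)$ here, and it falls short by $W_D\ln n$ on $n$ equally likely absorbing states. The floor $F$ falls short by at most $\tau(w)+\eta$. No polynomial-time floor is always within $\tau(w)-\eta$ unless P = NP.

## 4 CASCADE ROUNDING: PLANNING WITH A BRANCHING PROCESS

Entropy is an optimal expected code length. The algorithm chooses routes and code lengths together, first fractionally and then by rounding.

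**The tree of route suffixes.** Put $\delta=\eta/8$, and let $\Gamma$ be the least multiple of $\delta$ that is at least $\ln(n/\delta)$. For $1\le t\le D$, let $V_t$ consist of the sequences

$$v=\big((s_t,\ell_t),\dots,(s_D,\ell_D)\big),\qquad s_t\to\dots\to s_D,\quad \ell_i\in\{0,\delta,\dots,\Gamma\}.$$

Write $s(v)=s_t$ and $\ell(v)=\ell_t$. Deleting the first pair gives the parent of $v$. The root $r$ is the empty sequence, at level $D+1$.

We call the nodes of $V_1$ *leaves*. A leaf has cost $c(v)=\sum_{t=1}^Dw_t\ell_t$, and it *serves* an initial state $x$ if $x\to s(v)$.

**The relaxation.** Each node is opened to an extent $z_v$, and each $x\in\operatorname{supp}\rho$ sends a unit flow $f^x$ from the root. We minimize

$$\sum_x\rho(x)\sum_{v\in V_1}f_v^x\,c(v)+\sum_{t=1}^Dw_t\Big(\sum_{v\in V_t}z_ve^{-\ell(v)}-1\Big)\tag{3}$$

subject to these constraints:

- $z_r=f_r^x=1$.
- $0\le f_u^x\le z_u\le z_v$ whenever $u$ is a child of $v$.
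- $f_v^x=\sum_{u\text{ child of }v}f_u^x$ at every node above level one.
- $f_v^x=0$ at every leaf that does not serve $x$.

Let $\mathrm{LP}$ denote the optimal value.

**The cascade.** Rounding will open several copies of a node, each with a *mark* $\xi$ that shifts its code length and those of its descendants. More copies serve more initial states, but they must share the same total code weight. To balance these effects, set

$$\theta_t=w_t/W_t\quad(1\le t\le D),\qquad\theta_{D+1}=1,\qquad\beta_t=\ln(\theta_{t+1}/\theta_t).$$

Let $\nu_t$ be the measure with an atom of mass $\theta_{t+1}(1/\theta_t-1)$ at $\beta_t$ and constant density $\theta_{t+1}$ on $(\beta_t,\infty)$. The *cascade* is the random tree in which each node at level $t+1$ independently has children whose marks form a Poisson process of intensity $\nu_t$.

**Lemma 3 (The cheapest branch).** *For every $t$, $\int e^{-\xi}\,d\nu_t(\xi)=1$. Almost surely, the minimum of $\sum_{t=1}^DW_t\xi_t$ over branches of the cascade is attained. It equals $\sum_tW_t\beta_t$ plus an exponential variable of mean $W_D$, and its expectation is $\tau(w)$.*

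The first identity preserves the expected code weight. The atom is chosen so that the minimum remains a shifted exponential variable at every level (Section A.3).

**A finite version.** Put $R=\ln(\Gamma/\delta)$ and restrict $\nu_t$ to $[\beta_t,\beta_t+R/W_t]$. Split the atom into $\lceil1/w_{\min}\rceil$ equal pieces, and split the interval into pieces of length at most $\delta/D$. This takes $O(D(1+R)/(\delta w_{\min}))$ pieces. Piece $j$ has a mass $m_{t,j}\le1$ and a right endpoint $\xi_{t,j}$.

**Algorithm 1** Cascade rounding (randomized form)

1. Solve (3) and open one copy of the root.
2. For $t=D,\dots,1$, consider each open copy of a level-$(t+1)$ node $v$, each child $u$ of $v$, and each piece $j$. Independently, with probability $m_{t,j}z_u/z_v$, attach a copy of $u$ with mark $\xi_{t,j}$.
3. Give a copy of $u\in V_t$ the length $L=\ell(u)+\xi_t+\dots+\xi_D$, using the marks on its path to the root. The cost of a leaf copy is the weighted sum of lengths on its branch, $\sum_tw_tL_t$.
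4. Route each initial state along the branch of the cheapest leaf copy that serves it. If there is none of cost at most $W_D\Gamma$, use an arbitrary route.
5. Return a Markov policy with the resulting state laws.

A copy of a leaf $v$ costs $c(v)+\sum_tW_t\xi_t$, so Lemma 3 describes the loss from rounding. Section A.4 proves this and removes the randomness.

## 5 LIMITS OF APPROXIMATION

**Sparse set systems.** Let $\mathcal B$ be a family of sets covering a finite universe $\Omega$, each of size $|\Omega|/k$. Call it *$\delta$-sparse* if, for every $j\ge0$, any $j$ of its sets cover at most a fraction $(1+\delta)(1-e^{-j/k})$ of $\Omega$. For every fixed $\delta>0$, it is NP-hard to distinguish such families from those containing a partition of $\Omega$ (Section A.6).

**Lemma 4 (Moment inequality).** *Let $\mathcal B$ be $\delta$-sparse, let $x$ be uniform on $\Omega$, and let $0<\alpha<1$. Every $a:\mathcal B\to[0,\infty)$ satisfies*

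$$\mathbb E\Big[\max_{B\ni x}a(B)^\alpha\Big]\le(1+\delta)(1-\alpha)^{1-\alpha}\Big(\frac1k\sum_{B\in\mathcal B}a(B)\Big)^\alpha.\tag{4}$$

**The hard instances.** The initial state is a uniform tuple $(x_1,\dots,x_D)\in\Omega^D$. The agent selects sets $B_t\ni x_t$ and moves to the state $(B_1,\dots,B_D)$. Each later transition deletes the first entry, and the empty tuple is absorbing. Thus

$$S_t=(B_t,\dots,B_D),\qquad 1\le t\le D.\tag{5}$$

The agent sees the whole tuple before choosing, so the one-step bound cannot simply be summed over coordinates. We instead apply Lemma 4 at level $t$ with exponent $\alpha=W_t/W_{t+1}$. The losses add up to $\tau(w)$, which proves Theorem 2(b).

**The discounted objective.** Let $\mathcal H_\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^tH(d_t^\pi)$, with infimum $\mathcal H_\gamma^*$. For these weights, (2) becomes

$$\tau_\gamma=\sum_{t\ge1}(1-\gamma)\gamma^t\ln\frac{e\,(1-\gamma^t)}{(1-\gamma)\gamma^{t-1}}.$$

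Since $W_t>w_t$ for $t\ge2$, we have $\tau_\gamma>\gamma$. Proposition 1 gives $\gamma H(T)\le\tau_\gamma\le H(T)$, where $H(T)=h(\gamma)/(1-\gamma)$.

**Corollary 5.** *Fix rationals $\gamma\in(0,1)$ and $0<\eta<\min\{1,\tau_\gamma\}$, and consider deterministic transitions. It is NP-hard to distinguish $\mathcal H_\gamma^*\le\varepsilon$ from $\mathcal H_\gamma^*>\varepsilon+\tau_\gamma-\eta$. A policy with $\mathcal H_\gamma\le\mathcal H_\gamma^*+\tau_\gamma+\eta$ can be found in deterministic time $n^{O(\log\log n)}\mathrm{poly}(N)$.*

**Coverage under a budget.** For a feasible budget $\varepsilon$, let $C^*(\varepsilon)=\max\{C(\pi):U(\pi)\le\varepsilon\}$.

**Corollary 6.** *Fix $K$, weights summing to one, and a rational $0<\eta<\min\{1,\tau(w)\}$. Consider deterministic transitions and feasible budgets $\varepsilon$.*

*(a) Unless P = NP, no polynomial-time algorithm always returns a policy with $U\le\varepsilon+\tau(w)-\eta$, whatever its coverage.*

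*(b) A polynomial-time algorithm returns a policy with $U\le\varepsilon+\tau(w)+\eta$ and $C\ge C^*(\varepsilon)-h(w_0)-\eta$.*

Every policy has $C-U\le H(T)$. The necessary slack is therefore, up to $h(w_0)$, as large as the most coverage that a schedule can add beyond its budget. This is also why coverage is easy to retain in (b). Both corollaries are proved in Section A.7.

**Transition noise.** A routine reduction shows that Theorem 2(a) needs deterministic transitions (Section A.8).

**Proposition 7.** *With stochastic transitions, for every fixed $K\ge2$ and $w$, approximating $U^*$ within any additive constant is NP-hard.*

## 6 CONCLUSION

Under deterministic transitions and at a fixed horizon, the additive approximation threshold of snapshot entropy is $\tau(w)$. The known bound from minimum entropy set cover is its one-transition case. For slowly decaying weights the threshold is close to $H(T)$.

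The exponent of our running time grows with the horizon. We have not determined whether the discounted threshold can be attained in polynomial time. For the related directed Steiner tree problem, Azar et al. (2026) separate polynomial from quasi-polynomial time under the Almost-Exponential Time Hypothesis, so the answer may be negative.

## GUIDE TO THE APPENDIX

Sections A.3 and A.4 prove the upper bound. Sections A.5 and A.6 prove the lower bound and can be read independently of them. The two external hardness theorems are stated where they are used, in Sections A.6 and A.8.

## A PROOFS OF THE RESULTS IN SECTIONS 3 TO 5

### A.1 Standard facts

The first three facts appear in Anonymous (2026) for geometric weights. The arguments below apply to all weights.

**(F1)** Every history-dependent strategy has the same state laws as a Markov policy. Use the conditional law of the action given $S_t$, and induct on $t$.

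**(F2)** Some deterministic Markov policy minimizes $U$. The state laws are affine in each single distribution $\pi_t(\cdot\mid s)$. By concavity, these distributions can be replaced by point masses one at a time without increasing $U$.

**(F3)** If the weights sum to one, then $U\le C\le U+H(T)$, because $C-U=I(T;S_T)$.

**(F4)** For a law $p$ and positive numbers $Q(s)$,

$$H(p)\le\sum_sp(s)\ln\frac1{Q(s)}+\sum_sQ(s)-1.$$

This follows from $\ln y\le y-1$ at $y=Q(s)/p(s)$.

We also use the superposition, marking and mapping theorems for Poisson processes (Kingman, 1993).

### A.2 Proof of the size estimate (Proposition 1, Section 3)

By (2),

$$\tau(w)-H(T)=w_0\ln w_0+\sum_{t\ge1}w_t(1+\ln W_t).$$

The function $1+\ln y$ is increasing and has antiderivative $y\ln y$. Term $t$ of the sum is at least its integral over $[W_{t-1},W_t]$. The sum is therefore at least $(1-w_0)\ln(1-w_0)$, which gives the lower bound.

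If $w_t\le w_0$, then $W_t\le w_0+W_{t-1}$. Term $t$ is then at most the integral over $[w_0+W_{t-1},w_0+W_t]$. These intervals tile $[w_0,1]$, so the sum is at most $-w_0\ln w_0$. □

### A.3 Proof of the cheapest-branch law (Lemma 3, Section 4)

*Step 1: normalization.* Adding the contributions of the atom and the density,

$$\int e^{-\xi}d\nu_t=\theta_{t+1}e^{-\beta_t}\big[(1/\theta_t-1)+1\big]=1.$$

*Step 2: the recursion.* Let $Y_t$ be the minimum of $\sum_{i\le t}W_i\xi_i$ below a node at level $t+1$. Then $Y_0=0$ and

$$Y_t=\min_j\big(W_t\xi^{(j)}+Y_{t-1}^{(j)}\big),$$

where the $\xi^{(j)}$ form a Poisson process of intensity $\nu_t$ and the $Y_{t-1}^{(j)}$ are independent copies. Put $b_t=\sum_{i\le t}W_i\beta_i$. We claim that $Y_t-b_t$ is exponential with mean $W_t/\theta_{t+1}$. At $t=0$ this means that it is zero.

By induction, $E^{(j)}=(Y_{t-1}^{(j)}-b_{t-1})/W_t$ is exponential with mean

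$$\sigma=\frac{W_{t-1}}{\theta_tW_t}=\frac1{\theta_t}-1.$$

The points $\xi^{(j)}-\beta_t+E^{(j)}$ form a Poisson process on $[0,\infty)$. For $t\ge2$, their expected number in $[0,y]$ is

$$\theta_{t+1}\Big[\sigma(1-e^{-y/\sigma})+\int_0^y(1-e^{-u/\sigma})\,du\Big]=\theta_{t+1}\,y.$$

For $t=1$ we have $\sigma=0$, and the same value is immediate. The process thus has a least point, which is exponential with mean $1/\theta_{t+1}$. That point is $(Y_t-b_t)/W_t$. This proves the claim and shows that the minimum is attained.

*Step 3: the mean.* Summation by parts, with $\theta_{D+1}=1$, gives $b_D=\sum_{t=1}^Dw_t\ln(1/\theta_t)\ge0$. Hence $\mathbb EY_D=b_D+W_D=\tau(w)$. □

### A.4 Proof of the approximation guarantee (Theorem 2(a), Section 3)

*Step 1: the relaxation gives a floor.* Take a deterministic optimal policy (F2), with state laws $d_t$. For $s\in\operatorname{supp}d_t$, set

$$\ell_t(s)=\min\Big\{\Gamma,\ \delta\Big\lceil\tfrac1\delta\ln\tfrac1{d_t(s)}\Big\rceil\Big\}.$$

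The route from each initial state $x$, labeled with these lengths, is a leaf. Send $f^x$ along its branch. Put $z=1$ on the union of these branches and $z=0$ elsewhere. This point is feasible.

Under a deterministic Markov policy, runs that meet stay together. Level $t$ therefore has exactly one open node for each state of $\operatorname{supp}d_t$, and

$$\sum_{v\in V_t}z_ve^{-\ell(v)}\le1+ne^{-\Gamma}\le1+\delta.$$

Also $\mathbb E\ell_t(S_t)\le H(d_t)+\delta$. Since $W_D\le1$,

$$w_0H(\rho)+\mathrm{LP}\le U^*+2\delta.\tag{6}$$

*Step 2: a rounded tree gives a policy.* For an outcome of Algorithm 1, let $G_x$ be the least cost of a leaf copy serving $x$, or $\infty$ if there is none. Define

$$\Psi=\sum_x\rho(x)\min\{G_x,W_D\Gamma\}+\sum_{t=1}^Dw_t\Big(\sum_{\text{level-}t\text{ copies}}e^{-L}-1\Big).$$

Let $Q_t(s)$ be $e^{-\Gamma}$ plus the sum of $e^{-L}$ over level-$t$ copies with state $s$. The route assigned to $x$ satisfies

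$$\sum_{t=1}^Dw_t\ln\frac1{Q_t(S_t)}\le\min\{G_x,W_D\Gamma\}.$$

Apply (F4) at each time, using $ne^{-\Gamma}\le\delta$, and then (F1). The returned policy satisfies

$$U(\pi)\le w_0H(\rho)+\Psi+\delta.\tag{7}$$

*Step 3: expected code weight.* Truncating $\nu_t$ and moving marks to the right only decreases $\int e^{-\xi}d\nu_t$. Hence $\sum_jm_{t,j}e^{-\xi_{t,j}}\le1$. The ratios $z_u/z_v$ telescope along a branch, so for $u\in V_t$,

$$\mathbb E\sum_{\text{copies of }u}e^{-L}=z_ue^{-\ell(u)}\prod_{i=t}^D\sum_jm_{i,j}e^{-\xi_{i,j}}\le z_ue^{-\ell(u)}.\tag{8}$$

*Step 4: comparison with a Poisson tree.* Fix $x$ and write $f=f^x$. Define an *ideal process* on the nodes of positive flow. In it, a copy of a level-$(t+1)$ node $v$ receives an independent Poisson number of copies of each child $u$ with each mark $\xi_{t,j}$. The mean of this number is $m_{t,j}f_u/f_v$.

Let $v$ be a node at level $t$ with $f_v>0$, and let $y\in\mathbb R$. Consider the event that the subtree of an open copy of $v$ contains a copy of a leaf $v'$ that serves $x$ and has

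$$c(v')+\sum_{i<t}W_i\xi_i\le y.$$

Write $p_v(y)$ for its probability in Algorithm 1 and $\tilde p_v(y)$ for its probability in the ideal process. We claim that

$$z_vp_v(y)\ge f_v\tilde p_v(y).\tag{9}$$

At a leaf both probabilities equal $\mathbf 1\{c(v)\le y\}$, and $z_v\ge f_v$. For $v$ at level $t+1$, put

$$a=\sum_{u}\sum_jm_{t,j}\,f_u\,\tilde p_u(y-W_t\xi_{t,j}),$$

where $u$ ranges over children of positive flow. Then $\tilde p_v(y)=1-e^{-a/f_v}$. By independence and the induction hypothesis,

$$1-p_v(y)\le\prod_{u,j}\Big(1-m_{t,j}\frac{z_u}{z_v}p_u(y-W_t\xi_{t,j})\Big)\le e^{-a/z_v}.$$

The function $z\mapsto z(1-e^{-a/z})=\int_0^ae^{-u/z}du$ is nondecreasing, and $z_v\ge f_v$. This proves (9).

At the root $z_r=f_r=1$. Thus $G_x$ is stochastically no larger than its counterpart in the ideal process.

*Step 5: cost in the ideal process.* Because $\sum_uf_u/f_v=1$, the ideal process can be generated in three stages.

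1. Draw the cascade of Lemma 3.
2. Delete each level-$t$ node whose mark exceeds $\beta_t+R/W_t$, together with its descendants. Move every remaining mark to the right endpoint of its piece.
3. Label the tree from the root down. Each child of a node labeled $v$ independently receives label $u$ with probability $f_u/f_v$.

Select the cheapest branch in the first stage. Its value is $Y_D=b_D+E\ge0$, where $E$ is exponential with mean $W_D\le1$. Along this branch, the terms $W_t(\xi_t-\beta_t)$ are nonnegative and sum to $E$. If $E\le R$, the branch therefore survives the second stage, and its value rises by at most $\sum_tW_t\delta/D\le\delta$.

The selection uses only the marks. Given survival, the label of its leaf thus has law $(f_v)_{v\in V_1}$. The event $E>R$ has probability at most $e^{-R}=\delta/\Gamma$, and on it the capped cost is at most $\Gamma$. Together with Step 4, this gives

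$$\mathbb E\min\{G_x,W_D\Gamma\}\le\sum_{v\in V_1}f_v^xc(v)+\tau(w)+2\delta.\tag{10}$$

By (8) and (10), $\mathbb E\Psi$ exceeds the value of (3) at $(z,f)$ by at most $\tau(w)+2\delta$.

*Step 6: derandomization.* The tree of all potential copies has $M=(nD/(\eta w_{\min}))^{O(D)}$ nodes. Place an independent coin on each non-root node. A copy is open exactly when all coins on its path to the root succeed.

After any set of coins has been fixed, the conditional expectation of $\Psi$ can be computed in time polynomial in $M$ and $N$. The code-weight term is a sum of products of coin probabilities. For each $x$ and $y$, a bottom-up pass computes $\mathbb P(G_x\le y)$, and only the at most $M$ leaf costs matter as values of $y$. We fix the coins one at a time without increasing the conditional expectation.

*Step 7: precision.* The constraints of (3) are rational and confine all variables to $[0,1]$. Rounding its objective coefficients lets us compute a feasible point of value at most $\mathrm{LP}+\delta$. It also gives a rational $F$ with

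$$w_0H(\rho)+\mathrm{LP}-3\delta\le F\le w_0H(\rho)+\mathrm{LP}-2\delta.$$

By (6), $F\le U^*$.

All lengths are nonnegative, since $\beta_t+\dots+\beta_D=\ln(1/\theta_t)\ge0$. Hence $|\Psi|\le\Gamma+M+1$, and $\mathbb E\Psi$ is multilinear in the coin probabilities. Rounding these probabilities, the leaf costs and the numbers $e^{-L}$ to accuracy $\delta/\mathrm{poly}(M,\Gamma)$ costs at most another $\delta$ in Step 6.

The resulting tree has $\Psi\le\mathrm{LP}+\tau(w)+4\delta$. By (7), $U(\pi)\le F+\tau(w)+8\delta$, and $8\delta=\eta$. □

### A.5 Proof of the moment inequality (Lemma 4, Section 5)

The case $a\equiv0$ is trivial. Both sides of (4) are homogeneous of degree $\alpha$, so assume that $\frac1k\sum_Ba(B)=1-\alpha$. Let $\Lambda(y)=\frac1k|\{B:a(B)>y\}|$, so that $\int_0^\infty\Lambda=1-\alpha$.

The maximum in (4) exceeds $y^\alpha$ exactly when $x$ lies in one of the $k\Lambda(y)$ sets with $a(B)>y$. By sparsity, the left side of (4) is at most

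$$(1+\delta)\,\alpha\int_0^\infty y^{\alpha-1}\big(1-e^{-\Lambda(y)}\big)\,dy.$$

For $y>1$ the integrand is at most $\Lambda(y)$. For $y\le1$, apply $e^u\ge1+u$ with $u=-\Lambda(y)-(1-\alpha)\ln y$. This gives

$$y^{\alpha-1}\big(1-e^{-\Lambda(y)}\big)\le y^{\alpha-1}-1+\Lambda(y)+(1-\alpha)\ln y.$$

The integral is therefore at most

$$\frac1\alpha-1+(1-\alpha)-(1-\alpha)=\frac{1-\alpha}{\alpha}.$$

The resulting bound $(1+\delta)(1-\alpha)$ is the right side of (4) under our normalization. □

### A.6 Proof of the lower bound (Theorem 2(b), Section 3)

**Source problem.** We use the reduction of Feige (1998), in the form given by Feige et al. (2004) and used by Cardinal et al. (2008).

> For all constants $c,\lambda>0$, the following is NP-hard. Given an integer $k$ and a family $\mathcal B$ of subsets of $\Omega$, each of size $|\Omega|/k$, distinguish two cases. In the first, $k$ of the sets partition $\Omega$. In the second, for every $1\le j\le ck$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\lambda$ of $\Omega$.

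We may assume that $\mathcal B$ covers $\Omega$ and that $k$ exceeds any given constant, since the other instances can be decided in polynomial time.

*Step 1: the second case is sparse.* Given $\delta>0$, put $\mu=\delta^2/(1+\delta)$ and $\lambda=\mu/2$. Choose $c$ with $e^{-c}\le\mu$, and assume $k\ge c/\mu$.

For $j\le ck$ we have $e^{-j/k}-(1-1/k)^j\le j/(2k^2)\le\mu/2$. For $j>ck$ we have $e^{-j/k}\le\mu$. Writing $y=j/k$ and using the union bound as well, any $j$ sets cover a fraction at most

$$\min\{y,\ 1-e^{-y}+\mu\}.$$

Now use $1-e^{-y}\ge y/(1+y)$. If $y\le\delta$, then $y\le(1+\delta)(1-e^{-y})$. If $y>\delta$, then $\mu\le\delta(1-e^{-y})$. The family is thus $\delta$-sparse.

*Step 2: the objective.* Build the MDP (5). It has polynomial size because $D$ is fixed. Let $S_{D+1}$ be the empty tuple. The chain rule gives $H(S_t)=\sum_{i=t}^DH(B_i\mid S_{i+1})$, so every policy satisfies

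$$U(\pi)=w_0H(\rho)+\sum_{t=1}^DW_t\,H(B_t\mid S_{t+1}).\tag{11}$$

*Step 3: yes-instances.* Let $B_t$ be the block of the partition that contains $x_t$. These sets are independent, and each is uniform on $k$ values. By (11), this policy has snapshot entropy

$$u_0=w_0H(\rho)+\sum_{t=1}^DW_t\ln k.$$

*Step 4: a recursion for no-instances.* Let $\mathcal B$ be $\delta$-sparse and fix any policy. For $v\in\mathcal B^{D-t}$, let $q(\cdot\mid v)$ be the law of $B_t$ given $S_{t+1}=v$. If that event has probability zero, use an arbitrary law.

Set $Z_v=1$ for $v\in\mathcal B^D$. For $t=1,\dots,D$ and $v\in\mathcal B^{D-t}$, set

$$Z_v=\max_{B\ni x_t}\ q(B\mid v)^{W_t}\,Z_{(B,v)}.$$

The table $q$ is fixed, so $Z_v$ depends only on $x_1,\dots,x_t$. The sets chosen by the policy compete in these maxima. Hence $\prod_tq(B_t\mid S_{t+1})^{W_t}\le Z_\emptyset$, and (11) gives

$$U(\pi)\ge w_0H(\rho)-\mathbb E\ln Z_\emptyset.\tag{12}$$

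*Step 5: the moments.* Introduce a constant $J>0$, used only in the analysis. Put $w_{D+1}=J$ and $W_{D+1}=W_D+J$. For $0\le t\le D$, define

$$\Phi_t=\max_{v\in\mathcal B^{D-t}}W_{t+1}\ln\mathbb E\big[Z_v^{1/W_{t+1}}\big].$$

Then $\Phi_0=0$, and Jensen's inequality gives $\mathbb E\ln Z_\emptyset\le\Phi_D$.

Fix $t\ge1$ and $v\in\mathcal B^{D-t}$. Let $\alpha=W_t/W_{t+1}$ and $a(B)=q(B\mid v)Z_{(B,v)}^{1/W_t}$. Then

$$Z_v^{1/W_{t+1}}=\max_{B\ni x_t}a(B)^\alpha,\qquad \mathbb E\sum_Ba(B)\le e^{\Phi_{t-1}/W_t}.$$

The function $a$ depends only on $x_1,\dots,x_{t-1}$, which are independent of $x_t$. Apply Lemma 4 conditionally on them, and then Jensen's inequality for $y\mapsto y^\alpha$:

$$\mathbb E\big[Z_v^{1/W_{t+1}}\big]\le(1+\delta)(1-\alpha)^{1-\alpha}\Big(\frac{e^{\Phi_{t-1}/W_t}}k\Big)^\alpha.$$

Take logarithms, multiply by $W_{t+1}$, and use $1-\alpha=w_{t+1}/W_{t+1}$. We obtain

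$$\Phi_t\le\Phi_{t-1}-W_t\ln k-w_{t+1}\ln\frac{W_{t+1}}{w_{t+1}}+\delta W_{t+1}.\tag{13}$$

*Step 6: the gap.* Sum (13) over $t$ and substitute in (12). Since $\ln(W_1/w_1)=0$,

$$U(\pi)\ge u_0+\sum_{t=1}^Dw_t\ln\frac{W_t}{w_t}+J\ln\Big(1+\frac{W_D}J\Big)-\delta D(1+J).$$

First choose $J$ so that $J\ln(1+W_D/J)\ge W_D-\eta/4$. Then choose $\delta$ so that $\delta D(1+J)\le\eta/4$. Both constants depend only on $w$ and $\eta$.

No-instances now have $U^*\ge u_0+\tau(w)-\eta/2$, and yes-instances have $U^*\le u_0$. A rational $\varepsilon\in[u_0,u_0+\eta/4]$ is computable in polynomial time and completes the reduction. □

### A.7 Proofs of the corollaries (Corollaries 5 and 6, Section 5)

**Corollary 5.** Take $w_t=(1-\gamma)\gamma^t$. The series for $\tau_\gamma$ has positive terms, and its $D$-th partial sum is $\tau(w_0,\dots,w_D)$.

For hardness, fix $D$ so that this partial sum is at least $\tau_\gamma-\eta/2$. In the MDP (5), every run is at the empty tuple after time $D$, so $\mathcal H_\gamma=U$. Apply Theorem 2(b) with accuracy $\eta/2$.

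For the algorithm, take the least $D\ge1$ with $\gamma^{D+1}\ln n\le\eta/2$. Every policy then satisfies $U\le\mathcal H_\gamma\le U+\eta/2$. Apply Theorem 2(a) with accuracy $\eta/2$, and continue with arbitrary fixed actions. Here $D=O(\log\log n)$ and $1/w_{\min}=O(\log n)$, which gives the running time. □

**Corollary 6.** For (a), run the supposed algorithm, within its time bound, on the instances of Theorem 2(b) with accuracy $\eta/2$. On a yes-instance it returns a policy with $U\le\varepsilon+\tau(w)-\eta$. On a no-instance every policy has $U>\varepsilon+\tau(w)-\eta/2$. Evaluating the output separates the cases.

For (b), Theorem 2(a) gives a policy $\pi_0$ with $U(\pi_0)\le\varepsilon+\tau(w)+\eta/2$. Let $\pi_1$ maximize $C$ within $\eta$, ignoring the budget. This is concave maximization over the occupancy polytope and takes polynomial time (cf. Hazan et al., 2019).

By (F1), for each $a\in[0,1]$ some policy $\pi_a$ has state laws $(1-a)d_t^{\pi_0}+ad_t^{\pi_1}$. Changing $a$ by $y\le1/2$ changes $U$ by at most $y\ln n+h(y)$. Choose a polynomial-size grid containing $0$ and $1$ on which consecutive values of $U$ differ by at most $\eta/4$.

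Evaluate $U$ within $\eta/8$ at each grid point. Return the last point whose estimate is at most $\varepsilon+\tau(w)+3\eta/4$. The point $a=0$ qualifies, and the returned policy meets the stated bound on $U$.

If the returned point is $a=1$, then $C\ge C^*(\varepsilon)-\eta$. Otherwise the next point failed the test, so the returned policy has $U\ge\varepsilon+\tau(w)$. Then (F3) and Proposition 1 give

$$C\ge\varepsilon+\tau(w)\ge\varepsilon+H(T)-h(w_0)\ge C^*(\varepsilon)-h(w_0).\qquad\square$$

### A.8 Proof of hardness under noise (Proposition 7, Section 5)

**Source problem.** A label cover instance is a bipartite graph with a nonempty set of allowed label pairs on each edge. For every constant $\sigma>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\sigma$ (Arora et al., 1998; Raz, 1998).

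**Construction.** Start at a uniform edge $uv$. An action is an allowed pair $(a,b)$, and it leads to $(u,a)$ or $(v,b)$ with equal probability. All runs then enter a common sink. Write $S_1=(X,L)$ for the vertex and its label. The law of $X$ does not depend on the policy, so $U$ is a known quantity plus $w_1H(L\mid X)$.

**The gap.** A satisfying labeling gives $H(L\mid X)=0$. In a no-instance, fix a policy and let $p_u$ be the law of $L$ given $X=u$. Label the vertices independently from these laws. For every allowed pair $(a,b)$, the edge $uv$ is satisfied with probability at least $p_u(a)p_v(b)$. Averaging over the edge and the action gives $\mathbb E[p_u(a)p_v(b)]\le\sigma$. By Jensen's inequality,

$$2H(L\mid X)=-\mathbb E\ln\big(p_u(a)p_v(b)\big)\ge\ln(1/\sigma).$$

The gap $\frac{w_1}2\ln(1/\sigma)$ exceeds any given constant when $\sigma$ is small enough. □
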